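# Shapley Identification from Small Groups: A Cube-Root Threshold for Positive Games and Its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Under secure aggregation, a federated client can evaluate its update alone and the aggregate without it. These measurements determine the Shapley value for pairwise interactions and can fail once three clients interact. We ask how many clients must cooperate in a measurement when interactions have arbitrary order. Groups of at most $r$ of the $n$ clients can evaluate the coalitions of size at most $r$ or at least $n-r$.

For games with nonnegative effects, and for their duals, the coverage games, we find the exact minimax relative error of this observation. It determines Shapley exactly up to interaction order $2r$, and approximately up to order about $r^3$. With no bound on the order, the error tends to $\operatorname{sech}(2\lambda^{3/2})$ when $r\sim\lambda n^{1/3}$. For the larger classes of $k$-monotone games, $k\ge2$, the group size needed for a fixed accuracy is $\Theta(n^{1/3}+n/k^2)$. Above this threshold, $\exp(\widetilde\Theta(\sqrt{n/r}))$ evaluations are necessary and sufficient for a fixed relative $\ell_1$ error, where $\widetilde\Theta$ hides powers of $\log n$. The lower bound holds for adaptive randomized scorers that receive exact worths.

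## 1 Introduction

A federated learning (FL) consortium that shares the benefit of a model must decide how much of it each member produced. The usual answer is the Shapley value (Shapley, 1953), which depends on the worth of every coalition of clients. Secure aggregation hides the updates from which these worths would be computed (Bonawitz et al., 2017). A client acting alone can still evaluate its own update and the aggregate without that update, and private contribution scores are built from these two numbers (Pejó et al., 2021; Jaramillo Velez et al., 2026).

Anonymous (2026) call the collection of these measurements the *endpoint observation*. They prove that it determines Shapley for pairwise interactions and need not do so for triple interactions. They also describe all compatible Shapley vectors when effects are nonnegative and involve at most three clients.

Overlap among datasets does not stop at three clients. If fifty clients hold the same piece of knowledge, Shapley divides its value by fifty, while a client's two measurements show only that it is not the sole holder. A natural remedy is to measure in groups. A group can evaluate the sum of its updates, and the aggregate without that sum, with no help from other clients. We call the largest permitted group size the *depth* of the observation. *What depth determines Shapley when interactions have arbitrary order, and how many measurements does it take?*

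For nonnegative effects, the required depth is of order $n^{1/3}$. Split a client's credit according to the number of clients in each effect. At depth $r$, small coalitions reveal the parts of order at most $r$, and large coalitions reveal $r$ moments of the rest. These moments fix the total approximately when some polynomial of degree $r$ equals one at zero and is small on $\{r+1,\dots,n\}$. Such a polynomial exists when $r\sqrt{r/n}$ is large.

**Our contribution.** We determine the required depth and its cost for a hierarchy of classes running from monotone convex games to games with nonnegative effects. By duality, the results also cover the hierarchy from monotone submodular games to coverage games.

- For nonnegative effects of order at most $q$, we find the exact minimax relative error and a linear rule attaining it (Thm. 3). With unrestricted order, this error falls from one to zero on the scale $r\asymp n^{1/3}$ (Cor. 4).
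- For $k$-monotone games with $2\le k\le n$, the depth needed for any fixed accuracy is $\Theta(n^{1/3}+n/k^2)$. This holds both for per-client relative error and for relative $\ell_1$ error (Thm. 5, Cor. 6).
- Once $r$ exceeds a constant multiple of that threshold, a fixed relative $\ell_1$ error costs $\exp(\widetilde\Theta(\sqrt{n/r}))$ evaluations (Thms. 7 and 8). In particular, polynomially many evaluations require depth $\Omega(n/\log^6 n)$, even for nonnegative effects. For such effects, depth $n\log\log n/\log^2 n$ permits polynomial cost.

## 2 Related work

**Values from partial information.** The closest work is Anonymous (2026), whose Corollary 4 and Theorem 6 concern depth one. Guo et al. (2026) find the exact range of a Shapley share in a coverage game from solo, removal and half-team trials. They also group effects by order, but their third measurement involves half of the players. Černý & Grabisch (2024) and Černý et al. (2024) study positive and other structured extensions of incomplete games.

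**Interaction order and evaluation cost.** Hu & Wang (2023) give exact Shapley formulas for low-order models using small and large coalitions, so we do not claim exact recovery at low order as new. Uribarri & Matakos (2026) bound the number of evaluations needed for exact recovery at each order. Permutation sampling approximates Shapley at polynomial cost when every coalition is available (Castro et al., 2009). Balkanski et al. (2017) show that uniformly random coalitions do not suffice for coverage games. Our scorer chooses its coalitions adaptively, subject to their depth.

**Polynomial methods.** Our use of symmetrization, duality and Chebyshev polynomials follows approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996). That problem observes one end of the subset lattice and has threshold $\sqrt n$. The quadratically spaced nodes in Lemma 10 are adapted from dual polynomials for OR (Špalek, 2008; Bun & Thaler, 2013). Our treatment of exact evaluations combines isolation polynomials (Valiant & Vazirani, 1986; Aspnes et al., 1994) with the likelihood-ratio bound for Laplace noise (Dwork et al., 2006).

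## 3 Preliminaries and Problem Setup

**Contribution game.** The clients are $\mathcal N=\{1,\dots,n\}$. A game is a function $v:2^{\mathcal N}\to\mathbb R$ with $v(\varnothing)=0$, and $V=v(\mathcal N)$. An FL round with checkpoint $\theta$, weighted updates $z_i$ and utility $F$ induces
$$v(S)=F\Big(\theta+\sum_{i\in S}z_i\Big)-F(\theta).$$

**Effects and Shapley attribution.** For disjoint sets $A,S$, let
$$\Delta_Av(S)=\sum_{B\subseteq A}(-1)^{|A|-|B|}v(S\cup B).$$
The *effect*, or dividend, of $T$ is $d(T)=\Delta_Tv(\varnothing)$, and its *order* is $|T|$. Then (Harsanyi, 1963)
$$v(S)=\sum_{T\subseteq S}d(T),\qquad \phi_i(v)=\sum_{T\ni i}\frac{d(T)}{|T|}.$$
A game is *$q$-additive* if its effects of order above $q$ vanish, and *positive* if all its effects are nonnegative.

**Shape restrictions.** We call $v$ *$k$-monotone* if $\Delta_Av(S)\ge0$ whenever $1\le|A|\le k$ (cf. Chateauneuf & Jaffray, 1989). Let $\mathcal G_k$ denote this class and $\mathcal G_{k,q}$ its $q$-additive members, for $1\le k,q\le n$. Thus $\mathcal G_2$ consists of the monotone convex games and $\mathcal G_n$ of the positive games.

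The dual game $v^D(S)=V-v(\mathcal N\setminus S)$ has the same Shapley value as $v$. The duals of $\mathcal G_2$ are the monotone submodular games. The duals of $\mathcal G_n$ are the *coverage games*, in which a coalition earns the total weight of the items its members hold.

**Definition 1.** The *depth-$r$ observation* is
$$O_r(v)=\big(v(S):\ |S|\le r\ \text{ or }\ |S|\ge n-r\big).$$
For a class $\mathcal G$ of monotone games, $e_{\rm rel}(\mathcal G,r)$ is the infimum of the numbers $e$ for which some rule $\psi$ based on $O_r$ satisfies $|\psi_i-\phi_i|\le e\phi_i$ for all clients and all games in $\mathcal G$. We define $e_1(\mathcal G,r)$ in the same way using $\|\psi-\phi\|_1\le eV$.

Depth one is the endpoint observation. We have $e_1\le e_{\rm rel}\le1$, and error one is achieved by giving everyone zero. Since $O_r(v)$ and $O_r(v^D)$ determine each other, our results also hold for the dual classes.

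If $n\le2r+1$, every worth is observed. **We assume $r\ge1$ and $n\ge2r+2$ throughout.** Constants $c,C>0$ depend only on the accuracy $\varepsilon$ and may change between occurrences. We write $\mathsf T_m$ for the Chebyshev polynomial, which satisfies
$$\mathsf T_m\Big(\frac{1+y}{1-y}\Big)=\cosh\big(2m\operatorname{artanh}\sqrt y\big),\qquad 0\le y<1. \tag{1}$$

## 4 What the Depth-$r$ Observation Determines about Shapley

We first reduce identification to a problem about sequences (Sec. 4.1). We solve that problem exactly for positive games (Sec. 4.2), and then find the required depth for every class $\mathcal G_k$ with $k\ge2$ (Sec. 4.3).

### 4.1 One sequence per client

Let $\mu_i(j)$ be the average marginal worth of client $i$ over coalitions of $j$ other clients. Then
$$\phi_i=\frac1n\sum_{j=0}^{n-1}\mu_i(j),$$
and $O_r$ reveals the first $r$ and last $r$ entries of $\mu_i$. We call these the *outer entries*.

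Write $\Delta\mu(j)=\mu(j+1)-\mu(j)$. The number $\Delta^l\mu_i(j)$ is the average of $\Delta_{A\cup\{i\}}v(S)$ over disjoint $A,S\subseteq\mathcal N\setminus\{i\}$ of sizes $l$ and $j$. For $v\in\mathcal G_{k,q}$, the sequence $\mu_i$ therefore lies in the cone
$$\mathcal C_{k,q}(n)=\{\mu\in\mathbb R^{\{0,\dots,n-1\}}:\ \Delta^l\mu\ge0\text{ for }0\le l<k,\quad \Delta^q\mu=0\}.$$
Conditions are imposed only where the differences are defined. With $|\mu|=\sum_j\mu(j)$, set
$$\delta_{k,q}(n,r)=\sup\frac{|\mu|-|\mu'|}{|\mu|+|\mu'|},$$
where $\mu,\mu'\in\mathcal C_{k,q}(n)$ have the same outer entries and are not both zero.

The full observation contains far more numbers than these averages. The next proposition shows that the additional numbers do not reduce the worst-case relative error.

**Proposition 2.** *For all $k$ and $q$,*
$$\delta_{k,q}(\lfloor n/2\rfloor,r)\ \le\ e_1(\mathcal G_{k,q},r)\ \le\ e_{\rm rel}(\mathcal G_{k,q},r)\ =\ \delta_{k,q}(n,r).$$

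The proof is in App. A.1. The left inequality comes from two games with the same observation that divide the credit between two halves of the consortium in opposite proportions.

### 4.2 Positive games

Let $c_t=\sum_{T\ni i,\,|T|=t}d(T)/t$ be the credit client $i$ receives from effects of order $t$, so that $\phi_i=\sum_tc_t$. The first $r$ entries of $\mu_i$ determine $c_1,\dots,c_r$. The last $r$ determine $\sum_tP(t)c_t$ for every polynomial $P$ of degree at most $r$ with $P(0)=0$ (App. A.2). Hence every polynomial $Q$ of degree at most $r$ with $Q(0)=1$ gives an observable score
$$\psi_i^Q=\sum_t(1-Q(t))c_t+\sum_{t\le r}Q(t)c_t=\phi_i-\sum_{t>r}Q(t)c_t. \tag{2}$$
The best $Q$ solves the linear program
$$E(q,r)=\min_{\deg Q\le r,\ Q(0)=1}\ \max_{t\in\{r+1,\dots,q\}}|Q(t)|,$$
where an empty maximum is zero. No other rule, linear or not, does better in the worst case.

**Theorem 3.** *For positive $q$-additive games,*
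$$e_{\rm rel}(\mathcal G_{n,q},r)=E(q,r),$$
*and the rule (2) attains this error for an optimal $Q$. The error is zero if and only if $q\le2r$. For $q>2r$,*
$$1-\frac{r^2}{q-r-1}\ \le\ E(q,r)\,\mathsf T_r\Big(\frac{q+r+1}{q-r-1}\Big)\ \le\ 1. \tag{3}$$

Exact identification thus ends at order $2r$, but the error remains small up to a small multiple of $r^3$. By (2), the same rule has error at most $E(q,r)\sum_{T\ni i}|d(T)|/|T|$ on any $q$-additive game with signed effects.

Taking $q=n$ removes the restriction on order.

**Corollary 4.** *Let $n\to\infty$ and $r/n^{1/3}\to\lambda\in[0,\infty]$. For the class of all positive games,*
$$e_{\rm rel}(\mathcal G_n,r)\to\operatorname{sech}(2\lambda^{3/2}),\qquad \liminf e_1(\mathcal G_n,r)\ge\operatorname{sech}\big((2\lambda)^{3/2}\big).$$

For $r=o(n^{1/3})$, no rule asymptotically improves on giving everyone zero in the worst case. For $r/n^{1/3}\to\infty$, every client's Shapley value is determined within a factor $1+o(1)$ in every positive game.

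### 4.3 From convex games to positive games

Positivity restricts differences of every order. The next theorem measures what remains when only the first $k$ orders are restricted.

**Theorem 5.** *Let $2\le k\le r+1$ and $m=k-1$. Then*
$$\frac1{\mathsf T_m\big(\frac n{n-2r}\big)}\le e_{\rm rel}(\mathcal G_k,r)\le\operatorname{sech}\Big(2\sum_{j=0}^{m-1}\operatorname{artanh}\sqrt{\tfrac{r-j}{n-r+m-1-j}}\Big)\le\operatorname{sech}\Big(\frac{4m}3\sqrt{\frac rn}\Big).$$
*In particular, $e_{\rm rel}(\mathcal G_2,r)=1-2r/n$.*

The proof is in App. A.3. Combining it with Thm. 3 gives the required depth throughout the hierarchy. Define
$$r_*(n,k)=n^{1/3}+\frac n{k^2}.$$

**Corollary 6.** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all $2\le k\le n$:*

*(a) if $r\ge Cr_*$, then $e_{\rm rel}(\mathcal G_k,r)\le\varepsilon$;*

*(b) if $r\le cr_*$, then two games in $\mathcal G_k$ with $V=1$ have the same depth-$r$ observation and Shapley vectors more than $2\varepsilon$ apart in $\ell_1$.*

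Monotone convex and monotone submodular games therefore require groups containing a constant fraction of the clients. Higher-order monotonicity lowers this size by a factor of order $k^2$ until $k$ reaches $n^{1/3}$. Beyond that point it changes only the constant.

## 5 The Cost of Approximating Shapley from the Observation

The full observation at depth $n^{1/3}$ contains superpolynomially many worths. We now charge for each one. A *depth-$r$ scorer* requests worths of coalitions with $|S|\le r$ or $|S|\ge n-r$, and it may be adaptive and randomized.

The scorer is *$\varepsilon$-accurate* on a class if, for each game in the class, its output satisfies $\|\widehat\phi-\phi\|_1\le\varepsilon V$ with probability at least $2/3$. It *tolerates error $\eta$* if this remains true when each answer is changed arbitrarily by at most $\eta V$. Write
$$M=n/r,\qquad \Lambda=\sqrt{M\log M}.$$

### 5.1 Larger groups reduce the cost

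**Theorem 7.** *For each $\varepsilon\in(0,1)$ there is $C$ such that the following hold.*

*(a) If $2\le k\le n$ and $r\ge Cr_*(n,k)$, some nonadaptive depth-$r$ scorer is $\varepsilon$-accurate on $\mathcal G_k$ with at most $\exp(C\sqrt M\log n)$ evaluations.*

*(b) If $r\ge C(n\log n)^{1/3}$, some nonadaptive depth-$r$ scorer is $\varepsilon$-accurate on positive games with at most $n^2e^{C\Lambda}$ evaluations and tolerates error $e^{-C\Lambda}/n$.*

The proof is in App. B.1. The scorer in (b) samples random orderings of the clients and measures only the first $r$ and last $r$ marginal worths of each. Signed weights on these measurements compensate for the missing middle, for every interaction order at once.

### 5.2 Optimality of the cost

**Theorem 8.** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ such that every depth-$r$ scorer that is $\varepsilon$-accurate on positive games has the following properties.*

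*(a) If it uses at most $N\ge2$ evaluations, then*
$$\log N\ge\frac{c\Lambda}{\log^2n},$$
*even when every answer is exact.*

*(b) It does not tolerate error $Ce^{-c\Lambda}$, however many evaluations it uses.*

Every class $\mathcal G_k$ contains the positive games, so Thms. 7(a) and 8(a) give the cost $\exp(\widetilde\Theta(\sqrt{n/r}))$ whenever $r\ge Cr_*$. In the range of Thm. 7(b), the number of accurate digits needed per evaluation is $\Theta(\Lambda)$, up to an additive $O(\log n)$.

The proof has two steps. App. B.2 constructs positive games whose Shapley vectors are far apart and whose observable worths differ by at most $Ce^{-c\Lambda}$. This proves (b), but a single exact evaluation could distinguish the two games. App. B.3 therefore adds a small random game to each. Any $N$ discrepancies can be reproduced by effects of order $O(\log n\log N)$, so randomizing those effects hides the discrepancies, whichever coalitions the scorer chooses.

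## 6 Certified Accuracy in Federated Consortia

A rule with relative error $e<1$ certifies the interval $\phi_i\in[\psi_i/(1+e),\,\psi_i/(1-e)]$. Table 1 evaluates Thm. 3 for positive or coverage games of unrestricted order, given the full and exact observation. These certificates need no bound on curvature or update size. In a ten-client consortium, groups of three reduce the worst-case error from $67\%$ to below $2.3\%$.

**Table 1:** Worst-case relative error per client. The depth-one value is exactly $(n-2)/(n+2)$. The last row is the upper bound in (3), rounded up.

| Clients $n$ | 10 | 20 | 50 | 100 | 1000 |
|---|---|---|---|---|---|
| Optimal error at depth one | 66.7% | 81.8% | 92.3% | 96.1% | 99.6% |
| Depth $r$ | 3 | 4 | 6 | 7 | 15 |
| Guaranteed error at depth $r$ | 2.3% | 2.5% | 1.8% | 3.5% | 4.5% |

The lower bounds in Cor. 6(b) and Thm. 8(b) persist when the scorer also knows the checkpoint, utility and released aggregate. In each construction, the second game is the first with its clients permuted. Take $\theta=0$ and $F(x)=\sum_Td(T)\prod_{i\in T}x_i$, using the effects of the first game. Standard basis vectors as weighted updates induce that game. Permuting these updates induces the second game and leaves the aggregate unchanged. Thm. 8(a), in contrast, assumes that the utility is accessible only through evaluations.

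## 7 Conclusion

For positive and coverage games, groups of size $\Theta(n^{1/3})$ are necessary and sufficient to determine Shapley to a fixed accuracy, with no bound on interaction order. For $k$-monotone games with $k\ge2$, the size is $\Theta(n^{1/3}+n/k^2)$. Extracting this information costs $\exp(\widetilde\Theta(\sqrt{n/r}))$ evaluations, so polynomial-cost scoring needs groups of nearly linear size.

**Limitations.** The shape restrictions must be justified separately and can fail for trained models. Our lower bounds are worst-case statements. Depth counts the clients that cooperate in one measurement and is not itself a privacy guarantee. The upper and lower bounds on the number of evaluations differ by powers of $\log n$ in the exponent.

## A Identification

We use three classical facts (Borwein & Erdélyi, 1995). Let $0<a<b$, and let $Q$ have degree at most $m$ with $|Q|\le1$ on $[a,b]$.

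1. $|Q(0)|\le\mathsf T_m\big(\frac{b+a}{b-a}\big)$, with equality for the Chebyshev polynomial rescaled to $[a,b]$.
2. $|Q'|\le2m^2/(b-a)$ on $[a,b]$ (Markov's inequality).
3. The Lagrange basis at the $m+1$ extreme points of that rescaled polynomial satisfies $\sum_l|L_l(0)|=\mathsf T_m\big(\frac{b+a}{b-a}\big)$.

### A.1 Reduction to sequences

*Proof of Proposition 2.* Write $\delta=\delta_{k,q}(n,r)$.

**Upper bound.** If $\delta=1$, output zero. Otherwise, let $a$ and $b$ be the infimum and supremum of $|\mu|/n$ over cone members with client $i$'s outer entries. The definition of $\delta$ gives $(1-\delta)b\le(1+\delta)a$. Since $a\le\phi_i\le b$, the output $(1-\delta)b$ lies between $(1-\delta)\phi_i$ and $(1+\delta)\phi_i$.

**Lower bound for relative error.** Take distinct $\mu,\mu'\in\mathcal C_{k,q}(n)$ with the same outer entries. Their difference is a nonzero polynomial of degree less than $q$ with $2r$ zeros, so $q\ge2r+1$.

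Let $\pi$ be the polynomial of degree at most $2r+1$ that vanishes on $\{0,\dots,r\}\cup\{n-r,\dots,n-1\}$ and equals $\mu-\mu'$ at $n-1-r$. These points are distinct because $n\ge2r+2$. Put $u(j)=\Gamma\sum_{t=1}^q\binom jt$. Fix a client $i$ and, with $j=|S\setminus\{i\}|$, define
$$v(S)=\mathbf 1_{i\in S}\,\mu(j)+u(j),\qquad w(S)=\mathbf 1_{i\in S}\,\mu'(j)+u(j)+\pi(j).$$

Both games are polynomials of degree at most $q$ in the membership indicators, so they are $q$-additive. Differences of order at most $k$ that involve $i$ are nonnegative by the definition of the cone. In a difference of order $1\le l\le q$ that does not involve $i$, the term $u$ contributes at least $\Gamma$, and the other terms do not depend on $\Gamma$. Differences of order above $q$ vanish. Thus $v,w\in\mathcal G_{k,q}$ for large $\Gamma$.

An observed coalition without $i$ has $j\le r$ or $j\ge n-r$. An observed coalition with $i$ has $j\le r-1$ or $j\ge n-1-r$. In each case $v(S)=w(S)$. Finally, $\phi_i(v)=|\mu|/n$ and $\phi_i(w)=|\mu'|/n$. A common estimate with relative error $e$ forces $|\mu|-|\mu'|\le e(|\mu|+|\mu'|)$, so $e\ge\delta$.

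**Lower bound for $\ell_1$ error.** Let $h=\lfloor n/2\rfloor$ and choose disjoint sets $A,B$ of $h$ clients each. Take $\mu,\mu'\in\mathcal C_{k,q}(h)$ with the same outer entries, with $|\mu|\ge|\mu'|$ and $|\mu|+|\mu'|=1$. Set $G(j)=\sum_{a<j}\mu(a)$, define $G'$ likewise from $\mu'$, and let
$$v(S)=G(|S\cap A|)+G'(|S\cap B|),\qquad w(S)=G'(|S\cap A|)+G(|S\cap B|).$$
Both games lie in $\mathcal G_{k,q}$ and have $V=1$. The function $G-G'$ vanishes on $\{0,\dots,r\}$ and is constant on $\{h-r,\dots,h\}$, so $O_r(v)=O_r(w)$.

In $v$, the sets $A$ and $B$ receive total credit $|\mu|$ and $|\mu'|$, divided equally within each set. In $w$ these totals are exchanged. Hence
$$\|\phi(v)-\phi(w)\|_1=2(|\mu|-|\mu'|), \tag{4}$$
and any common estimate errs by at least half this distance on one of the games. ∎

### A.2 The exact error for positive games

*Proof of Theorem 3.* An effect of order $t$ containing $i$ contributes to the marginal worth of $i$ when its other $t-1$ members are present. Therefore
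$$\mu_i(j)=\sum_ttc_t\frac{\binom j{t-1}}{\binom{n-1}{t-1}},\qquad \mu_i(n-1-l)=\sum_ttc_t\frac{\binom{n-t}l}{\binom{n-1}l}. \tag{5}$$
The first formula is a Newton expansion. It identifies $\mathcal C_{n,q}(n)$ with the nonnegative vectors $(c_1,\dots,c_q)$, and it gives $|\mu_i|=n\sum_tc_t$. For $j<r$, it is an invertible triangular system in $c_1,\dots,c_r$.

The polynomials $t\binom{n-t}l$, $0\le l<r$, form a basis of
$$\mathcal P=\{P:\deg P\le r,\ P(0)=0\}.$$
So the outer entries are equivalent to $c_1,\dots,c_r$ together with $\sum_tP(t)c_t$ for all $P\in\mathcal P$. Rule (2) is therefore observable. Since $c_t\ge0$, an optimal $Q$ gives relative error at most $E(q,r)$.

Conversely, suppose $E(q,r)>0$. It is the sup-norm distance from the constant $1$ to $\mathcal P$ on $\{r+1,\dots,q\}$. By duality there is a vector $\nu$ on this set with
$$\sum_t|\nu_t|=1,\qquad \sum_t\nu_tP(t)=0\quad(P\in\mathcal P),\qquad \sum_t\nu_t=E(q,r).$$
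Using its positive and negative parts as the vector $(c_t)$ in (5) gives two cone members with the same outer entries. Their sums differ by $nE(q,r)$ and add up to $n$. Thus
$$\delta_{n,q}(n,r)=E(q,r). \tag{6}$$
This argument about sequences needs only that their length exceed $r$. Proposition 2 now gives the minimax identity.

A polynomial of degree at most $r$ with $Q(0)=1$ can vanish on $\{r+1,\dots,q\}$ exactly when this set has at most $r$ points, that is, when $q\le2r$.

For $q>2r$, the rescaled Chebyshev polynomial gives the right inequality in (3). For the left one, let $Q(0)=1$ and let $H$ be the maximum of $|Q|$ on the real interval $[r+1,q]$. Fact 1 gives $H\,\mathsf T_r\big(\frac{q+r+1}{q-r-1}\big)\ge1$. Some integer of the interval is within $1/2$ of a maximizer. By Fact 2, $|Q|\ge H\big(1-r^2/(q-r-1)\big)$ at that integer. ∎

*Proof of Corollary 4.* Proposition 2 and (6) give $e_{\rm rel}=E(n,r)$ and $e_1\ge E(\lfloor n/2\rfloor,r)$. If $\lambda<\infty$, then $r^2/n\to0$, so the two bounds in (3) agree asymptotically. The quantity $2r\operatorname{artanh}\sqrt{(r+1)/q}$ tends to $2\lambda^{3/2}$ for $q=n$ and to $(2\lambda)^{3/2}$ for $q=\lfloor n/2\rfloor$. Now apply (1). If $\lambda=\infty$, the upper bound in (3) gives $E(n,r)\to0$. ∎

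### A.3 Finite-order monotonicity

*Proof of Theorem 5.* Repeated summation by parts gives
$$|\mu|=\sum_{l<m}\binom n{l+1}\Delta^l\mu(0)+\sum_{a=0}^{n-1-m}\binom{n-1-a}m\Delta^m\mu(a). \tag{7}$$
All terms are nonnegative on $\mathcal C_{k,n}(n)$. Put
$$y_0=r,\qquad y_1=n-r+m-1,\qquad I=[y_0,y_1].$$
The unobserved differences $\Delta^m\mu(a)$ are those with $n-1-a\in I$.

**Upper bound.** We approximate $\binom ym$ on $I$ by a polynomial of lower degree, using the classical Chebyshev–Markov rational function. Substitute
$$y=\frac{y_0+y_1}2-\frac{y_1-y_0}4\big(\zeta+\zeta^{-1}\big).$$
The unit circle maps onto $I$. For $0\le j<m$, the point $y=j<y_0$ corresponds to $\zeta_j=e^{-\gamma_j}$, where
$$\gamma_j=2\operatorname{artanh}\sqrt{\frac{y_0-j}{y_1-j}}.$$

Let $b(\zeta)=\prod_{j<m}(\zeta_j-\zeta)/(1-\zeta_j\zeta)$. Since $b(1/\zeta)=1/b(\zeta)$, the function $(b+1/b)/2$ is a real rational function of $y$. Its only poles are simple poles at $0,\dots,m-1$. It is bounded by one on $I$ and equals $\cosh\sum_j\gamma_j$ at infinity. Divide it by this value to obtain $R(y)$. Then $P(y)=\binom ym(1-R(y))$ is a polynomial of degree less than $m$, and
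$$\Big|P(y)-\binom ym\Big|\le\binom ym\operatorname{sech}\sum_j\gamma_j\qquad(y\in I).$$

Let $\omega(a)=P(n-1-a)$ if $n-1-a\in I$, and $\omega(a)=\binom{n-1-a}m$ otherwise. Define
$$n\psi_i=\sum_{l<m}\binom n{l+1}\Delta^l\mu_i(0)+\sum_{a=0}^{n-1-m}\omega(a)\Delta^m\mu_i(a). \tag{8}$$
Comparison with (7) bounds the relative error by $\operatorname{sech}\sum_j\gamma_j$.

This score uses only outer entries. Indeed, for $r\le j\le n-1-r$, the coefficient of $\mu_i(j)$ in (8) is $\sum_{l=0}^m(-1)^{m-l}\binom ml\omega(j-l)$. It vanishes because $\omega$ is a polynomial of degree less than $m$ on $[r-m,n-1-r]$. For later use, $|\omega|\le2n^m$, so every coefficient of an entry of $\mu_i$ in (8) has absolute value at most $3(2n)^m$.

Finally, $\gamma_j\ge2\sqrt{(r-j)/n}$. The mean of the $m$ largest of $\sqrt1,\dots,\sqrt r$ is at least the mean of all of them, which is at least $\frac23\sqrt r$. Hence $\sum_j\gamma_j\ge\frac43m\sqrt{r/n}$.

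**Lower bound.** For an integer $y\in I$, define
$$\sigma_y(j)=\binom{j+y-n}{m-1}\ \text{ if }j+y\ge n,\qquad \sigma_y(j)=0\ \text{ otherwise}.$$
Its first $r$ entries vanish, and its $m$th difference is the indicator of $a=n-1-y$. It therefore lies in the cone, and (7) gives $|\sigma_y|=\binom ym$. Each of its last $r$ entries is a polynomial in $y$ of degree $m-1$.

To obtain a continuous parameter, put $H=n-2r+m-1$ and let $\sigma^p=\mathbb E\,\sigma_Y$ with $Y=r+\operatorname{Bin}(H,p)$. The outer entries of $\sigma^p$ are polynomials in $p$ of degree less than $m$. With $\rho=r/(n-2r)$, Vandermonde's identity gives
$$|\sigma^p|=\sum_{l=0}^m\binom r{m-l}\binom Hlp^l\le\binom Hm(p+\rho)^m. \tag{9}$$
The inequality uses $\binom r{m-l}\le r^{m-l}/(m-l)!$ and $\binom Hl\le\binom Hm\frac{m!}{l!}(n-2r)^{l-m}$.

Let $x_0,\dots,x_m$ be the Chebyshev extreme points of $[1/(1+\rho),1/\rho]$, with Lagrange basis $L_l$. Set $p_l=1/x_l-\rho\in[0,1]$ and $\nu_l=L_l(0)x_l^m$. For a polynomial $f$ of degree at most $m$, interpolating $x^mf(1/x-\rho)$ at zero shows that $\sum_l\nu_lf(p_l)$ is the coefficient of $p^m$ in $f$.

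It follows that $\mu=\sum_l\nu_l^+\sigma^{p_l}$ and $\mu'=\sum_l\nu_l^-\sigma^{p_l}$ have the same outer entries. By (9) and Fact 3,
$$|\mu|-|\mu'|=\binom Hm,\qquad |\mu|+|\mu'|\le\binom Hm\mathsf T_m(1+2\rho).$$
Since $1+2\rho=n/(n-2r)$, this proves the lower bound for $\delta_{k,n}(n,r)$, and Proposition 2 transfers it to $e_{\rm rel}$. For $m=1$, (1) shows that the lower bound and the first upper bound both equal $1-2r/n$. ∎

*Proof of Corollary 6.* For (a), choose $C_1\ge1$ with $\operatorname{sech}(4C_1/3)\le\varepsilon$, and set
$$m=\big\lceil C_1\sqrt{n/r}\,\big\rceil\le2C_1\sqrt{n/r}. \tag{10}$$
If $r\ge16C_1^2r_*$, then $m\le\min\{k/2,r\}$. Hence $\mathcal G_k\subseteq\mathcal G_{m+1}$, and Theorem 5 applies to the larger class.

For (b), let $h=\lfloor n/2\rfloor$. By (4), it suffices to show $\delta_{k,n}(h,r)>\varepsilon$. For a sufficiently small $c_0=c_0(\varepsilon)\le1$, this holds in each of two cases:

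- If $r^3\le c_0n$, it follows from $\delta_{k,n}(h,r)\ge E(h,r)$, together with (1) and (3).
- If $k\le r+1$ and $k^2r\le c_0n$, then $h\ge2r+2$, and it follows from (1) and the lower bound of Theorem 5 for length $h$.

Suppose $r\le c_0r_*/2\le c_0\max\{n^{1/3},n/k^2\}$. If the first case fails, the maximum must be $n/k^2$. Then $k^2r\le c_0n<r^3$, so $k<r$ and the second case holds. ∎

## B Evaluation Cost

### B.1 Upper bounds

*Proof of Theorem 7(a).* Use the score (8), with $m$ chosen by (10) for accuracy $\varepsilon/2$. Estimate each outer entry of each $\mu_i$ by averaging $J$ independent marginal worths. These lie in $[0,V]$, so each average has expected absolute error at most $V/\sqrt J$.

By the coefficient bound following (8), the expected $\ell_1$ sampling error is at most $3n(2n)^mV/\sqrt J$. With $J=\lceil(18n(2n)^m/\varepsilon)^2\rceil$, that error is at most $\varepsilon V/2$ with probability at least $2/3$. The scorer uses at most $2n^2J\le\exp(C\sqrt M\log n)$ evaluations. ∎

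For part (b), we construct a weight function that is supported near the two ends of $[0,1]$ and treats every interaction order almost correctly.

**Lemma 9.** *Let $\varepsilon\in(0,1)$ and $\alpha=1/(240M)$. There is a step function $\kappa$ supported on $[0,\alpha]\cup[1-\alpha,1]$, with $|\kappa|\le e^{C\Lambda}$, such that*
$$\Big|\int_0^1\kappa(p)\,tp^{t-1}\,dp-1\Big|\le\varepsilon\qquad\text{for every integer }t\ge1.$$

*Proof.* Set
$$s=\Big\lceil\sqrt{M/\log M}+\log_2(2/\varepsilon)\Big\rceil,\qquad D=\max\Big\{s,\Big\lceil\frac1{\varepsilon\alpha s}\Big\rceil\Big\},\qquad \gamma=\frac\alpha D.$$

**High orders.** Let
$$Q(x)=\frac{\mathsf T_D(2e^{\gamma s}x-1)}{\mathsf T_D(2e^{\gamma s}-1)}=\sum_{l=0}^DQ_lx^l.$$
Since $\mathsf T_D(1+u)\ge1+D^2u$ for $u\ge0$, the denominator is at least $2D\alpha s\ge2/\varepsilon$. Thus $Q(1)=1$, $|Q|\le1$ on $[0,1]$, and $|Q(e^{-\gamma t})|\le\varepsilon/2$ for $t\ge s$. The Chebyshev recurrence and $2e^{\gamma s}+1\le4$ give $\sum_l|Q_l|\le9^D$.

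The function $\kappa_1(p)=\sum_lQ_l\mathbf 1\{p\ge e^{-\gamma l}\}$ is supported on $[1-\alpha,1]$ and satisfies
$$\int_0^1\kappa_1(p)\,tp^{t-1}\,dp=1-Q(e^{-\gamma t}).$$

**Low orders.** Let $L_l$ be the Lagrange basis at $x_l=l/(2s)$, $0\le l\le2s$. The absolute values of the coefficients of $L_l$ sum to at most $(4s)^{2s}/(l!\,(2s-l)!)$. Summing over $l$ gives at most $(4e)^{2s}\le120^s$. Writing $[x^t]$ for the coefficient of $x^t$, define
$$a_l=\sum_{t=1}^sQ(e^{-\gamma t})\,\alpha^{-t}\,[x^t]L_l,\qquad \kappa_0(p)=\sum_la_l\mathbf 1\{p\le\alpha x_l\}.$$
Then $\sum_l|a_l|\le(120/\alpha)^s$, and
$$\int_0^1\kappa_0(p)\,tp^{t-1}\,dp=\sum_la_l(\alpha x_l)^t.$$
Because $\sum_lx_l^tL_l(x)=x^t$ for $t\le2s$, this integral equals $Q(e^{-\gamma t})$ for $1\le t\le s$ and zero for $s<t\le2s$. For $t>2s$, its absolute value is at most $(120\alpha)^s\le2^{-s}\le\varepsilon/2$.

Thus $\kappa=\kappa_0+\kappa_1$ has the required accuracy. It is bounded by $(120/\alpha)^s+9^D$, and both $s\log(120/\alpha)$ and $D$ are at most $C\Lambda$. ∎

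*Proof of Theorem 7(b).* Take $\kappa$ from Lemma 9 with accuracy $\varepsilon/4$, and let $W=e^{C\Lambda}$ bound it. Draw independent uniform arrival times $U_1,\dots,U_n$ in $[0,1]$. Let $Y_i$ be the marginal worth of $i$ when it joins the earlier clients. As in Owen (1972),
$$\mathbb E[Y_i\mid U_i=p]=\sum_{T\ni i}d(T)p^{|T|-1}.$$
Hence $\mathbb EY_i=\phi_i$, and positivity gives $|\mathbb E[\kappa(U_i)Y_i]-\phi_i|\le\varepsilon\phi_i/4$.

Set $X_i=\kappa(U_i)Y_i$ if $i$ is among the first $r$ or last $r$ arrivals, and $X_i=0$ otherwise. The vector $X$ needs at most $2r+2\le n$ evaluations, all permitted at depth $r$.

**Truncation.** Given $U_i$ in the support of $\kappa$, client $i$ is omitted only if at least $r$ other clients arrive in the same end interval. This has probability at most $\binom nr\alpha^r\le(eM\alpha)^r\le2^{-r}$. Since $0\le Y_i\le V$, the total added bias is at most $nW2^{-r}V$. If $r\ge C_2(n\log n)^{1/3}$, then $\Lambda\le r/C_2^{3/2}$ and $\log n=O(r/C_2)$. For large $C_2$, this bias is therefore at most $\varepsilon V/4$.

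**Sampling.** We have $\mathbb EX_i^2\le W^2V\phi_i$. The average of $J$ independent copies of $X$ has expected $\ell_1$ deviation from its mean at most
$$\sum_iW\sqrt{V\phi_i/J}\le WV\sqrt{n/J}.$$
With $J=\lceil144nW^2/\varepsilon^2\rceil$, the deviation is at most $\varepsilon V/4$ with probability at least $2/3$. The scorer uses at most $nJ\le n^2e^{C\Lambda}$ evaluations.

**Inexact answers.** Errors of size $\eta V$ change each copy of $X$ by at most $4rW\eta V$ in $\ell_1$. This is at most $\varepsilon V/4$ for $\eta=e^{-C\Lambda}/n$ with $C$ large. The four errors add up to at most $\varepsilon V$. ∎

### B.2 Positive games with nearly equal observations

**Lemma 10.** *For each $\varepsilon\in(0,1)$ there are positive games $v,w$ with $V=1$ such that*
$$\|\phi(v)-\phi(w)\|_1\ge1+\varepsilon,\qquad \|O_r(v)-O_r(w)\|_\infty\le Ce^{-c\Lambda}.$$

*Proof.* Let $A,B$ be disjoint sets of size $h=\lfloor n/2\rfloor$, and write $a=|S\cap A|/h$ and $b=|S\cap B|/h$. We use
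$$v(S)=g_+(a)+g_-(b),\qquad w(S)=g_-(a)+g_+(b),$$
where $g_\pm$ are polynomials with nonnegative coefficients, no constant term, and $g_+(1)+g_-(1)=1$. These games are positive, because a power of $a$ or $b$ has nonnegative coefficients in the membership indicators. With $g=g_+-g_-$,
$$v(S)-w(S)=g(a)-g(b),\qquad \|\phi(v)-\phi(w)\|_1=2|g(1)|.$$

If $M$ is below a constant depending on $\varepsilon$, take $g_+(x)=x$ and $g_-=0$, and enlarge $C$. Otherwise choose an integer $K\ge2$ with $2/(1+14/K)\ge1+\varepsilon$, and set
$$s=\big\lceil\sqrt{M/\log M}\,\big\rceil,\qquad D=\Big\lfloor\frac M{6eKs}\Big\rfloor\ge1.$$
Take the nodes $t_0=s$ and $t_l=Ksl^2$ for $1\le l\le D$. Let $\nu_l$ be the value at zero of the $l$th Lagrange basis polynomial, so that $\sum_l\nu_l=1$. For $l\ge1$,
$$|\nu_l|=\frac1{Kl^2-1}\cdot\frac{2(D!)^2}{(D-l)!\,(D+l)!}\le\frac4{Kl^2}.$$
These terms sum to at most $7/K$, so $Z=\sum_{l=0}^D|\nu_l|\le1+14/K$. Define
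$$g_\pm(x)=\frac1Z\sum_l\nu_l^\pm x^{t_l}.$$
Then $2g(1)=2/Z\ge1+\varepsilon$.

If $|S|\le r$, then $a,b\le3/M$. Every exponent is at least $s$, so $|v(S)-w(S)|\le2(3/M)^s$.

If $|S|\ge n-r$, then each of $a,b$ has the form $e^{-u}$ with $0\le u\le6/M$. The interpolation remainder for $t\mapsto e^{-ut}$ at $t=0$ gives
$$\Big|\sum_l\nu_le^{-ut_l}-1\Big|\le\frac{u^{D+1}}{(D+1)!}\prod_{l=0}^Dt_l\le us\,(uKsD)^D\le e^{-D}.$$
Hence $|v(S)-w(S)|\le2e^{-D}$. Both $s\log(M/3)$ and $D$ are at least $c\Lambda$. ∎

*Proof of Theorem 8(b).* With tolerance $Ce^{-c\Lambda}$, the worths of $v$ are permitted answers for both games in Lemma 10. Their Shapley vectors are more than $2\varepsilon$ apart. One output distribution cannot be within $\varepsilon$ of each with probability $2/3$. ∎

### B.3 Hiding the difference from exact evaluations

Write $\|H\|_d$ for the sum of the absolute effects of a game $H$.

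**Lemma 11.** *Let $N\ge2$, $L=\lceil\log_2n\rceil+1$ and $m=\lfloor8L\log N\rfloor+1$. Any assignment of values in $[-\eta,\eta]$ to at most $N$ distinct nonempty coalitions is matched by an $m$-additive game $H$ with*
$$\|H\|_d\le N\eta(2n+1)^m.$$

*Proof.* Fix one of the coalitions, $S$. Let $S'$ be another of them or the empty set, and put $\ell=|S\triangle S'|\ge1$.

Choose $j$ uniformly from $\{1,\dots,L\}$, and put each client in a set $B$ independently with probability $p=2^{-j}$. For one value of $j$ we have $\ell p\in(1/4,1/2]$. For that value, $B$ meets $S\triangle S'$ in exactly one client with probability $\ell p(1-p)^{\ell-1}\ge1/8$. So this happens with probability at least $1/(8L)$ overall.

There are at most $N$ choices of $S'$, and $Ne^{-m/(8L)}<1$. Hence there are sets $B_1,\dots,B_m$ such that each $S\triangle S'$ meets some $B_l$ in exactly one client. The polynomial
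$$P_S(x)=\prod_{l=1}^m\Big(1-\sum_{i\in B_l\setminus S}x_i-\sum_{i\in B_l\cap S}(1-x_i)\Big)$$
equals one at the indicator of $S$ and zero at the indicator of every $S'$, including the empty set.

It has degree at most $m$, and the absolute values of its coefficients sum to at most $(2n+1)^m$. Reducing powers by $x_i^2=x_i$ increases neither quantity, and the resulting coefficients are the effects of a game. Let $H$ be the sum of these games, weighted by the prescribed values. ∎

*Proof of Theorem 8(a).* Take $v,w$ from Lemma 10, and let $\eta=Ce^{-c\Lambda}$ bound their observable differences. Take $m$ from Lemma 11, and let $J\le n^m$ be the number of nonempty sets of size at most $m$. Put
$$\xi=\frac{1-\varepsilon}5,\qquad \tau=\frac\xi{2J},\qquad \beta=\frac\tau{100J}.$$

**A random perturbation.** Define a game $\Xi$ by giving each of these $J$ sets an independent effect with density proportional to $e^{-|x-\tau|/\beta}$. All other effects are zero. With probability at least $1-Je^{-100J}\ge0.99$, all $J$ effects lie in $[0,2\tau]$. On this event, $v+\Xi$ and $w+\Xi$ are positive, their grand-coalition worth is at most $1+\xi$, and $\|\phi(\Xi)\|_1\le\xi$.

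Let $\mathcal B_v$ and $\mathcal B_w$ be the closed $\ell_1$ balls of radius $\varepsilon+2\xi$ around $\phi(v)$ and $\phi(w)$. They are disjoint, since $2(\varepsilon+2\xi)<1+\varepsilon$. On the event above, an accurate output for $v+\Xi$ lies in $\mathcal B_v$, and an accurate output for $w+\Xi$ lies in $\mathcal B_w$.

We may assume that the scorer stops after at most $N$ evaluations on every game, never repeats a request, and never requests the empty set. Its accuracy implies
$$\Pr_{v+\Xi}(\widehat\phi\in\mathcal B_v)\ge0.66,\qquad \Pr_{w+\Xi}(\widehat\phi\in\mathcal B_v)\le0.34. \tag{11}$$

**Comparing the two output distributions.** Fix the scorer's random seed. For each possible list $\mathcal Q$ of requests, let $\mathcal Y_{\mathcal Q}$ be the set of answer vectors on which the scorer requests exactly $\mathcal Q$ and then outputs a point of $\mathcal B_v$. For a random game $g$, the event $\{\widehat\phi\in\mathcal B_v\}$ is the disjoint union of the finitely many events $\{g|_{\mathcal Q}\in\mathcal Y_{\mathcal Q}\}$.

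For each fixed $\mathcal Q$, Lemma 11 gives an $m$-additive game $H_{\mathcal Q}$ that equals $v-w$ on $\mathcal Q$. Thus
$$(v+\Xi)|_{\mathcal Q}=(w+\Xi+H_{\mathcal Q})|_{\mathcal Q}.$$
Translation by $H_{\mathcal Q}$ changes the density of $\Xi$ by a factor of at most $\exp(\|H_{\mathcal Q}\|_d/\beta)$. Therefore
$$\Pr\big((v+\Xi)|_{\mathcal Q}\in\mathcal Y_{\mathcal Q}\big)\le\exp\Big(\frac{N\eta(2n+1)^m}\beta\Big)\Pr\big((w+\Xi)|_{\mathcal Q}\in\mathcal Y_{\mathcal Q}\big).$$

Sum over $\mathcal Q$ and average over the seed. Since $0.66/0.34>e^{1/2}$, (11) forces
$$\frac12<\frac{N\eta(2n+1)^m}\beta\le\frac{200}\xi\,N\eta\,(2n+1)^mn^{2m}.$$
Taking logarithms and using $m=O(\log n\log N)$ gives $c\Lambda\le C\log^2n\,\log N$, as claimed. ∎
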